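# A Sharp Message Threshold for Zero Waiting with Many Dispatchers and Instantaneous Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many dispatchers share a pool of servers, keeping all of them up to date is expensive. Policies such as JIQ and LSQ spend only a bounded number of messages per job, and still route every job the moment it arrives. We determine how many messages such instantaneous routing needs in order to eliminate waiting.

We consider $m$ dispatchers, Poisson arrivals, and $n$ exponential servers whose rates lie within a fixed ratio, at a load bounded away from zero. Messages are point-to-point and have no latency. We define an effective number of idle servers $\Delta$, which equals $n(1-\rho)$ for identical servers at load $\rho$. As $\Delta\to\infty$, vanishing waiting costs $(1+o(1))\,m/\Delta+O(1)$ messages per job. The lower bound holds for every strongly stable protocol when jobs are spread uniformly at random over the dispatchers, with no limit on memory or message length. The upper bound is attained by a protocol with one coordinating node, which knows no rates and works for every state-independent split of the jobs. We also show that with finitely many server speeds, at a fixed load that needs more than the fastest class, a budget of $\beta m/n$ messages per job leaves an excess mean response time of order $1/\beta$ for large $\beta$. Away from the loads at which a class is exactly filled, we find the constant.

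## I. Introduction

**Background.** Large services spread their traffic over many dispatchers. Vargaftik, Keslassy and Orda [1] observed that join-the-shortest-queue (JSQ) then becomes costly: every change in a queue is reported to all $m$ dispatchers, so each job generates on the order of $m$ messages. They proposed the Local Shortest Queue (LSQ) family, in which each dispatcher acts on its own outdated view. They proved that LSQ stabilizes heterogeneous servers with unknown rates, for a general split of the jobs among the dispatchers and with arbitrarily little communication. Like join-the-idle-queue (JIQ), LSQ never holds a job while waiting for a reply. Delay guarantees were left open.

This raises a question that concerns all such policies. Is the growth of the overhead with $m$ a defect of JSQ, or must every policy pay it if jobs are to be routed at once and served at once? We show that a cost linear in $m$ is unavoidable, and we find its coefficient.

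**Related work.** JIQ [2] uses about one message per job. For a fixed number of equally loaded dispatchers and a fixed load, its waiting probability vanishes as the system grows [3]. Van der Boor, Borst and van Leeuwaarden [4] showed that this fails under unequal dispatcher loads and gave two remedies, again for a fixed number of dispatchers. Mitzenmacher [5] studied the fluid limit of JIQ when the number of dispatchers is proportional to the number of servers. Zhou, Shroff and Wierman [6] proved heavy-traffic optimality for a class that contains the push and pull policies of [1], with $m$ and $n$ fixed. Goren, Vargaftik and Moses [7] studied how dispatchers that act simultaneously can avoid herding. These works analyze particular policies or classes of policies.

The closest impossibility result is due to Gamarnik, Tsitsiklis and Zubeldia [8]. It concerns one dispatcher with a symmetric policy and logarithmic memory. Sparse feedback to one dispatcher is studied in [9], [10], where it is also recognized that silence carries information. We know of no earlier lower bound for unrestricted protocols in which the cost per job grows with the number of dispatchers.

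For one fully informed dispatcher, vanishing waiting in heavy traffic is known for heterogeneous servers with finite buffers [11], and stationary limits are known for identical servers [12]. Our drift analysis is in this tradition, and [12] also uses a cubic potential. Our re-randomization of the dispatchers borrows the remap-after-access idea of oblivious RAM [13].

**Contributions.** All results assume Poisson arrivals, exponential service, rates within a fixed ratio, a load bounded away from zero, and instantaneous routing.

*A sharp threshold.* As $\Delta\to\infty$, vanishing waiting costs $(1+o(1))m/\Delta+O(1)$ messages per job under the balanced split, and no other split costs more (Theorem 1). This covers fixed loads and every heavy-traffic regime with diverging spare capacity. In particular, bounded overhead suffices if and only if $m=O(\Delta)$.

*A lower bound for all protocols.* The bound allows unlimited memory, synchronized clocks, shared randomness, known rates, and inference from silence (Proposition 1).

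*An LSQ policy with a delay guarantee.* LSQ-Reserve lets a group of dispatchers share one reserved server. Once the unreserved spare capacity and the system size exceed a constant, its mean wait obeys an explicit bound that depends on neither $m$ nor the split (Theorem 2).

*Delay under a given budget.* For identical servers in heavy traffic, a fraction $x$ of the threshold budget lets a fraction $\Theta(\sqrt x)$ of the jobs avoid waiting (Theorem 3). For finitely many speeds at a fixed load, we find the optimal excess response time to first order in $m/(nr)$, where $r$ is the number of messages per job (Theorem 4).

## II. System model

We use a continuous-time counterpart of the slotted model of [1]. No two jobs arrive together, so our lower bounds are not caused by simultaneous decisions.

**Servers.** There are $n$ servers with unbounded FIFO queues, initially empty. Let $Q_i(t)$ be the number of jobs at server $i$. The server has an independent Poisson clock of rate $\mu_i$, and each ring completes one job if there is one.

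**Dispatchers.** Jobs arrive as a Poisson process of rate $\lambda$. A *split* assigns each job to one of the $m$ dispatchers, as a function of the arrival times so far and of its own independent random seed. Splits may therefore be skewed, bursty or time-varying, but they do not see the state. In the *balanced* split the assignments are i.i.d. and uniform.

**Admissibility.** Let $\epsilon=\sum_i\mu_i-\lambda$. We make the following assumption throughout.

**Assumption 1.** We have $\epsilon>0$, and for a fixed $\sigma\in(0,1)$,
$$\sigma\le\mu_i\le1\quad\text{for all }i,\qquad \lambda\ge\sigma n .$$

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\sigma$. They may change from line to line.

**Protocols.** All nodes share a clock and a random seed. A message goes from one node to one other node, arrives immediately, and may have any content. Messages may be generated by any causal rule. The only restriction is the following property of JIQ and LSQ, which we require of every protocol.

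**Definition 1 (Instantaneous routing).** A job that reaches dispatcher $j$ at time $t$ is forwarded at time $t$. Its destination is a function of $t$, the shared seed, and the jobs and messages that $j$ received strictly before $t$, together with their times.

**Performance measures.** We define
$$r=\limsup_{T\to\infty}\frac{\mathbb E[\text{messages sent by time }T]}{\lambda T},\qquad
w=\limsup_{T\to\infty}\frac{\mathbb E[\text{jobs sent to a busy server by time }T]}{\lambda T},$$
$$W=\limsup_{T\to\infty}\frac1{\lambda T}\int_0^T\sum_i\mathbb E\,(Q_i(t)-1)^+\,dt .$$
These are the overhead per job, the waiting probability, and the mean waiting time in the form given by Little's law. As in [1], a protocol is *strongly stable* if $\limsup_T T^{-1}\int_0^T\sum_i\mathbb E\,Q_i(t)\,dt<\infty$. This is equivalent to $W<\infty$.

**Flow balance.** Consider a strongly stable protocol. The function $\sum_i\mathbb E\,Q_i(t)$ grows at rate at most $\lambda$. Its square at time $T$ is therefore at most $2\lambda$ times its integral up to $T$, so it is $o(T)$.

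Choose times $T\to\infty$ along which the limit defining $w$ is attained and the expected idle fraction of each server $i$ converges, say to $\iota_i$. Along these times, the arrival rate at server $i$ converges to
$$\theta_i=\mu_i(1-\iota_i),\qquad\text{and}\qquad\sum_i\theta_i=\lambda. \tag{1}$$
Waiting jobs enter service at a total rate no larger than their number. Hence, along the same times, the average number of waiting jobs is at least $\lambda w-o(1)$. In particular, $w\le W$.

## III. The message threshold

### A. The effective number of idle servers

Suppose that no job is to wait. Then every dispatcher must be aimed at an idle server at all times. If server $i$ has throughput $\theta_i$ and idle fraction $\iota_i$, it receives jobs at rate $\theta_i/\iota_i$ while idle. So about $m\theta_i/(\lambda\iota_i)$ dispatchers are aimed at it. When one of them sends a job, the others must be redirected. Averaging over jobs suggests a cost of $(m/\lambda^2)\sum_i\theta_i^2/\iota_i$, which motivates the following definition.

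**Definition 2.** The *effective number of idle servers* $\Delta$ is given by
$$\frac{\lambda^2}{\Delta}=\min\Big\{\sum_i\frac{\theta_i^2}{1-\theta_i/\mu_i}\;:\;0\le\theta_i<\mu_i,\ \ \sum_i\theta_i=\lambda\Big\}.$$

**Lemma 1.** *There are numbers $a_i>0$ with the following properties.*

1. *The minimum is attained at $\theta_i^*=a_i\iota_i^*$, where $\iota_i^*=1-\theta_i^*/\mu_i=\mu_i/(a_i+\mu_i)$.*
2. *Every pair $(\theta,\iota)$ that satisfies (1) has $\sum_i(2a_i\theta_i-a_i^2\iota_i)=\lambda^2/\Delta$.*
3. *We have $\epsilon\le\Delta\le\min\{n,\epsilon/\sigma\}$ and $\sigma\lambda/\Delta\le a_i\le\lambda/(\sigma\Delta)$.*

*Moreover, $\Delta$ is a continuous function of the rates.*

*Proof.* See Appendix A. ∎

For identical servers at load $\rho$, symmetry and convexity give $\Delta=n(1-\rho)$.

### B. Main result

**Theorem 1.** *Let Assumption 1 hold.*

*(a) Under the balanced split, every strongly stable protocol satisfies*
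$$r\ \ge\ \Big(1-\frac{5\sqrt w}{\sigma}\Big)\frac m\Delta-1 .$$

*(b) There is a protocol that knows only $m$ and $n$ such that, if $\Delta\ge C$, then for every split*
$$r\le\big(1+C\Delta^{-1/3}\big)\frac m\Delta+6\qquad\text{and}\qquad w\le W\le C\Delta^{-1/3}.$$

**Corollary 1.** *Consider a sequence of systems with a common $\sigma$, the balanced split, and $\Delta\to\infty$. A strongly stable protocol with $w\to0$ and bounded overhead exists if and only if $m=O(\Delta)$. If $m/\Delta\to\infty$, the least overhead that allows $w\to0$ is $(1+o(1))\,m/\Delta$. Both statements also hold with $W$ in place of $w$.*

For example, in the Halfin–Whitt regime $\epsilon=\Theta(\sqrt n)$, bounded overhead supports $O(\sqrt n)$ dispatchers and no more. We prove part (a) in Section IV and part (b) in Section V.

## IV. A lower bound for all protocols

The argument of Section III-A is not a proof, because a dispatcher can change its aim without receiving a message. It may follow a timetable, randomize, or draw conclusions from silence. We account for all of this by recording what each dispatcher would do if it heard nothing further.

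**Proposition 1.** *Consider a strongly stable protocol under the balanced split, with $\theta_i$ and $\iota_i$ as in (1).*

*(i) Let $\alpha_i\ge0$, $\delta>0$ and $u<1$ satisfy $\delta\le u$ and $\delta\alpha_i\le u$ for all $i$. Then*
$$\sum_i\big(2(1-u)\alpha_i\theta_i-\alpha_i^2\iota_i\big)\le(1+u)\frac{\lambda^2(r+1)}m+\frac{2\lambda w}\delta . \tag{2}$$

*(ii) With $I=\sum_i\iota_i$,*
$$(1-w)^2\le\frac{2I(r+1)}m+\frac{4I}\lambda . \tag{3}$$

*Proof.* We may assume $r<\infty$. Fix a window $(s,s+\delta]$. Let $\mathcal F_s$ be generated by the shared seed and by the arrivals at each dispatcher and the clock rings up to time $s$.

**Plans.** For $t>s$, let $\pi_j(t)$ be the server to which dispatcher $j$ would send a job arriving at $t$ if it received no job and no message during $(s,t)$. By Definition 1, the function $\pi_j$ is $\mathcal F_s$-measurable. We call $\pi_j(t)$ the *planned destination* of a job that reaches $j$ at time $t$. The job is *informed* if $j$ did receive a job or a message during $(s,t)$. Uninformed jobs go to their planned destinations.

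Within the window, define:

- $P_i$, the number of jobs, informed or not, whose planned destination is $i$;
- $A_i$, the number of jobs actually sent to $i$;
- $X$, the number of informed jobs;
- $D$, the number of jobs sent to a busy server;
- $\xi_i$, the indicator that the clock of server $i$ rings.

Under the balanced split, the dispatchers receive independent Poisson streams of rate $\lambda/m$. Given $\mathcal F_s$, the variable $P_i$ is therefore Poisson, with some $\mathcal F_s$-measurable mean $H_i$. The variable $\xi_i$ is independent of $(\mathcal F_s,P_i)$, and $\mathbb E\,\xi_i\le\delta$.

**Counting.** Put
$$G_i=\mathbf 1\{Q_i(s)=0,\ P_i\ge1\},\qquad B_i=P_i-G_i\ge0 .$$
At most $P_i$ uninformed jobs find server $i$ idle. If $\xi_i=0$, the queue does not decrease during the window, so at most $G_i$ of them do. In both cases their number is at most $G_i+\xi_iB_i$. Every other job is informed or finds its server busy. Hence
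$$\sum_iP_i\le X+D+\sum_i(G_i+\xi_iB_i). \tag{4}$$

**Informed jobs.** Let $E(t)$ be the total number of arrivals and messages up to time $t$. At most $E(t)-E(s)$ dispatchers receive anything during $(s,t)$, and each receives jobs at rate $\lambda/m$. Thus
$$\mathbb E X\le\frac\lambda m\int_0^\delta\mathbb E\big[E(s+h)-E(s)\big]\,dh .$$
Write $\langle\cdot\rangle$ for the following operation: take expectations, average over $s\in[0,T-\delta]$, and take the upper limit along the times $T$ chosen in Section II. Each event is counted in $E(s+h)-E(s)$ for a set of values of $s$ of length at most $h$. It follows that
$$\langle X\rangle\le\frac{\lambda^2\delta^2(r+1)}{2m}. \tag{5}$$
Similarly, $\langle D\rangle=\lambda w\delta$, $\langle A_i\rangle=\theta_i\delta$ and $\langle\mathbf 1\{Q_i(s)=0\}\rangle=\iota_i$, and these three are limits.

**Proof of (i).** Subtract $\sum_iG_i$ from both sides of (4) and take expectations. Since $\delta\le u$,
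$$(1-u)\sum_i\mathbb E B_i\le\mathbb EX+\mathbb ED. \tag{6}$$
The conditional mean $\mathbb E[B_i\mid\mathcal F_s]$ equals $H_i$ if $Q_i(s)>0$, and $H_i-1+e^{-H_i}$ otherwise. For $0\le\tau\le u$,
$$\max_{H\ge0}\big\{\tau H-(H-1+e^{-H})\big\}=\int_0^\tau\log\frac1{1-v}\,dv\le\frac{\tau^2}{2(1-u)} .$$
Taking $\tau=\delta\alpha_i$ gives
$$\mathbb EB_i\ge\delta\alpha_i\,\mathbb EP_i-\frac{\delta^2\alpha_i^2}{2(1-u)}\,\mathbb P(Q_i(s)=0).$$
Only informed jobs deviate from the plan, so $\sum_i\delta\alpha_iP_i\ge\sum_i\delta\alpha_iA_i-uX$. Substituting these two bounds into (6) gives
$$(1-u)\sum_i\delta\alpha_i\,\mathbb EA_i-\frac{\delta^2}2\sum_i\alpha_i^2\,\mathbb P(Q_i(s)=0)\le(1+u)\,\mathbb EX+\mathbb ED .$$
Average over $s$, use (5), and multiply by $2/\delta^2$. This is (2).

**Proof of (ii).** In (4), use $G_i\le\mathbf 1\{Q_i(s)=0\}$ and $\mathbb E\sum_i\xi_iB_i\le\lambda\delta^2$. Averaging and dividing by $\lambda\delta$ gives, for every $\delta>0$,
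$$1-w\le\delta\Big(\frac{\lambda(r+1)}{2m}+1\Big)+\frac I{\lambda\delta}.$$
Minimizing over $\delta$ gives (3). ∎

*Proof of Theorem 1(a).* Let $0<u<1$. Take $\alpha_i=a_i$ and $\delta=u\sigma\Delta/\lambda$. By Lemma 1 and $\lambda\ge\sigma n$, we have $\delta\le u$ and $\delta a_i\le u$. Also by Lemma 1, the left side of (2) equals
$$\frac{\lambda^2}\Delta-2u\sum_ia_i\theta_i\ \ge\ \frac{\lambda^2}\Delta\Big(1-\frac{2u}\sigma\Big).$$
Therefore
$$(1+u)\frac{(r+1)\Delta}m\ge1-\frac{2u}\sigma-\frac{2w}{u\sigma}.$$
If $0<\sqrt w<\sigma/5$, take $u=\sqrt w$ and use $1/(1+u)\ge1-u$. If $w=0$, let $u\downarrow0$. In the remaining case the claim is trivial. ∎

## V. Reservation policies

### A. LSQ-Reserve

Divide the dispatchers into $k$ groups, each of size at most $\lceil m/k\rceil$. Each group holds one server, its *target*, and different groups hold different servers. One node acts as coordinator, and tracks the queue lengths from the reports that it receives.

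> **Algorithm 1: LSQ-Reserve($k$)**
>
> *Dispatcher, when a job arrives:* forward the job to the target of its group, and then report this to the coordinator.
>
> *Server, when a job completes:* report this to the coordinator.
>
> *Coordinator, when group $g$ reports a job:* among the servers not held by other groups, choose one with a shortest queue, counting the new job. Make it the target of $g$, and notify the members of $g$.

This is an LSQ policy whose local view shows $0$ at the target and $1$ elsewhere. For a given $k$ it uses no rates, and it has $r\le\lceil m/k\rceil+2$.

**Theorem 2.** *Let Assumption 1 hold, let $\bar\mu=\max_i\mu_i$, and let $k\ge1$ satisfy*
$$\eta:=\min\{\epsilon/\bar\mu-k,\ \sqrt n\}\ge48/\sigma .$$
*Then, for every causal assignment of jobs to groups, LSQ-Reserve($k$) has $W\le64/(\sigma^3\eta)$.*

For large $\Delta$, the choice $k=\lfloor\epsilon/2\rfloor$ thus gives $W=O(1/\Delta+1/\sqrt n)$ with $O(1+m/\Delta)$ messages per job.

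*Proof.* We bound the time average of the number of waiting jobs. This average is unchanged if time is rescaled so that $\bar\mu=1$, and the rescaling preserves Assumption 1. So let $\bar\mu=1$.

Count a reservation as a job, by setting $q_i=Q_i+\mathbf 1\{i\text{ is a target}\}$. Define
$$J=\#\{i:q_i=0\},\qquad z=1+\sum_i(q_i-1)^+,\qquad y=1+\sum_i\mu_i\mathbf 1\{q_i\ge2\}.$$
Then $1\le y\le z$, and fewer than $z$ jobs are waiting.

The total number of jobs tends to grow when many servers are idle. We correct for this with a concave function of $J$:
$$\Phi=z-f(J,y),\qquad f(J,y)=\begin{cases}J-J^2/(2y),&J\le y,\\ y/2,&J>y.\end{cases}$$
Note that $z/2\le\Phi\le z$. Let $\mathcal L$ denote the drift. Every drift bound below holds whichever group receives the next job.

**Lemma 2.** *The jumps of $\Phi$ have absolute value at most $1$, and $\mathcal L\Phi\le-\eta+4n/y$.*

*Proof.* See Appendix B. ∎

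Events occur at total rate at most $2n$. For $|d|\le1$ we have $(\Phi+d)^3-\Phi^3\le3\Phi^2d+4z$. Hence
$$\mathcal L\Phi^3\le-\tfrac34\eta z^2+\frac{12nz^2}y+8nz. \tag{7}$$
The middle term is large when the waiting jobs are concentrated in a few queues. To offset it, let
$$\Psi=\sum_i\binom{q_i}3,\qquad V=\Phi^3+\frac{24n}{\sigma^2}\Psi .$$

The servers that are not targets have total rate at least $\sum_i\mu_i-k\ge\lambda$. In particular, there are at least $\lambda$ of them. Let $h$ be the least $q_i$ among them. An arrival turns a reservation into a job, which leaves $q$ unchanged. It then adds a reservation at a server with $q_i\le h$.

**Case $h\le1$.** Arrivals do not change $\Psi$. With $x_i=(q_i-1)^+$, we get $\mathcal L\Psi=-S$, where $S=\sum_i\mu_i\binom{x_i}2$. By Cauchy–Schwarz,
$$\sigma^2z^2\le\Big(1+\sum_i\mu_ix_i\Big)^2\le y\Big(1+\sum_i\mu_ix_i^2\Big)\le y\,(2S+z).$$
Together with (7), this gives $\mathcal LV\le-\frac34\eta z^2+(8+12/\sigma^2)nz$.

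**Case $h\ge2$.** Now $y\ge\lambda\ge\sigma n$, so the middle term of (7) is at most $12z^2/\sigma\le\eta z^2/4$. Also,
$$\mathcal L\Psi\le\lambda\binom h2-\lambda\binom{h-1}2=\lambda(h-1)\le z .$$

In both cases,
$$\mathcal LV\le-\frac\eta2z^2+\frac{32n}{\sigma^2}z. \tag{8}$$
The function $V$ is nonnegative and is bounded by a polynomial in the number of arrivals, so Dynkin's formula applies. Let $\bar z_T=T^{-1}\int_0^T\mathbb E z(t)\,dt$. By (8) and Jensen's inequality,
$$\frac\eta2\,\bar z_T^{\,2}\le\frac{32n}{\sigma^2}\,\bar z_T+\frac{V(0)}T. \tag{9}$$
Thus $\limsup_T\bar z_T\le64n/(\sigma^2\eta)$. Dividing by the original arrival rate $\lambda\ge\sigma n$ gives the bound on $W$. ∎

### B. Pools and arbitrary splits

To reach the exact threshold, servers of different speeds need groups of different sizes. We therefore divide the servers into pools and give each pool a prescribed share of the jobs, whatever the split may be.

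Place the dispatchers in $m$ *seats* by a uniformly random bijection. After each job, the dispatcher that received it exchanges seats with a uniformly chosen dispatcher, possibly itself.

**Lemma 3.** *For every split, the seats at which successive jobs arrive are i.i.d. uniform, and are independent of the arrival times and the service clocks.*

*Proof.* See Appendix C. ∎

A *configuration* consists of disjoint pools $N_\ell$ of servers, positive shares $\lambda_\ell/\lambda$ that sum to one, and integers $1\le k_\ell\le|N_\ell|$.

**Proposition 2.** *For every configuration there is a protocol under which, for every split, pool $\ell$ receives a Poisson stream of rate $\lambda_\ell$ and runs LSQ-Reserve($k_\ell$). Its overhead satisfies*
$$r\le6+\frac m{\lambda^2}\sum_\ell\frac{\lambda_\ell^2}{k_\ell}. \tag{10}$$

*Proof.* Partition $[0,1)$ in two ways. The first partition has $m$ equal intervals, one for each seat. The second has, for each $\ell$, a total of $k_\ell$ intervals of length $\lambda_\ell/(\lambda k_\ell)$. These serve as the groups of pool $\ell$.

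Each dispatcher stores the targets of all groups that meet its seat. When a job arrives, the dispatcher draws a uniform point in its seat and uses the target of the group that contains this point. By Lemma 3, the points are i.i.d. uniform on $[0,1)$. This gives the Poisson streams.

One coordinator serves all pools and draws the seat exchanges. Each job causes two reports, and two messages that give the exchanged dispatchers their new seats and targets. A job of pool $\ell$ also causes one message for each seat that meets its group. There are at most $m\lambda_\ell/(\lambda k_\ell)+2$ such seats. Averaging over pools gives (10). ∎

### C. Meeting the threshold

*Proof of Theorem 1(b).* We first assume that the rates are known.

**The configuration.** Let $L=\lfloor\Delta^{1/3}\rfloor$. Sort the servers by rate and cut the list into $L$ consecutive pools whose sizes differ by at most one. Each size lies in $[n/(2L),\,2n/L]$. Let $\chi_\ell\le1/\sigma$ be the ratio of the largest rate in pool $\ell$ to the smallest. Set
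$$\lambda_\ell=\sum_{i\in N_\ell}\theta_i^*,\qquad I_\ell=\sum_{i\in N_\ell}\iota_i^*,\qquad k_\ell=\Big\lfloor\Big(1-\frac1L\Big)\frac{I_\ell}{\chi_\ell}\Big\rfloor .$$

**Waiting.** Lemma 1 gives $a_i\ge\sigma^2$. Hence $\theta_i^*\ge\frac12\min\{a_i,\mu_i\}\ge\sigma^2/2$, and each pool satisfies Assumption 1 with the constant $\sigma^2/2$. Moreover, $\iota_i^*=\theta_i^*/a_i\ge c\Delta/n$, so $I_\ell\ge cL^2$.

The spare capacity of pool $\ell$ is $\sum_{i\in N_\ell}\mu_i\iota_i^*$. Divided by the largest rate in the pool, it is at least $I_\ell/\chi_\ell\ge k_\ell+cL$. Also, $|N_\ell|\ge\Delta/(2L)\ge L^2/2$. So for large $\Delta$, Theorem 2 applies to every pool with $\eta\ge cL$, and $W\le C/L$.

**Messages.** Let $b_\ell=\sum_{i\in N_\ell}(\theta_i^*)^2/\iota_i^*=\sum_{i\in N_\ell}a_i\theta_i^*$. By Cauchy–Schwarz, $\lambda_\ell^2/I_\ell\le b_\ell$. By Lemma 1,
$$\sum_\ell b_\ell=\frac{\lambda^2}\Delta,\qquad b_\ell\le\frac{C\lambda^2}{\Delta L}.$$
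The pools are consecutive in rate, so $\sum_\ell(\chi_\ell-1)\le1/\sigma$. Since $k_\ell\ge(1-C/L)I_\ell/\chi_\ell$,
$$\sum_\ell\frac{\lambda_\ell^2}{k_\ell}\le\Big(1+\frac CL\Big)\sum_\ell\chi_\ell b_\ell\le\Big(1+\frac CL\Big)\frac{\lambda^2}\Delta .$$
The bound on $r$ follows from (10).

**Unknown rates.** Apply the same construction to estimated rates. If it is undefined, use one pool with one group. The construction and $\Delta$ are unchanged when all rates are multiplied by a constant. After halving, estimates close to the true rates satisfy Assumption 1 with the constant $\sigma/4$, so the bounds above apply to them.

The right side of (10) depends only on $m$ and the configuration. The quantity $\Delta$, and the load, spare capacity and largest rate of each pool, are continuous in the rates. So there is a neighborhood of the true rates in which every estimate yields a configuration that meets both bounds in the true system, with larger constants. The next lemma completes the proof.

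**Lemma 4.** *Fix a system and a rule that maps estimated rates to configurations. Suppose that, for all estimates in some neighborhood of the true rates, the right side of (10) is at most $r_0$, and each pool of the true system satisfies the hypotheses of Theorem 2 with constant $\sigma_0$ and with $\eta\ge\eta_0$. Then a protocol that knows only the rule, $m$ and $n$ achieves $r\le r_0$ and $W\le64/(\sigma_0^3\eta_0)$ for every split.*

*Proof.* See Appendix D. ∎

## VI. Delay under a given budget

### A. Below the threshold

**Theorem 3.** *Consider servers of rate one and the balanced split, with $\Delta\to\infty$, $\Delta/n\to0$ and $m/\Delta\to\infty$. Fix $x\in(0,1)$, and consider strongly stable protocols with $r\le xm/\Delta$. Every such sequence of protocols has $\limsup(1-w)\le\sqrt{2x}$. For every $0<\phi<\sqrt x$, some such sequence has $\liminf(1-w)\ge\phi$.*

*Proof.* The first claim is (3) with $I=\Delta$.

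For the second, give a pool of $n_1=\lfloor\phi n\rfloor$ servers the load $n_1-\Delta+1$, and let it have $k=\lfloor\Delta-\sqrt\Delta\rfloor$ groups. This pool receives a fraction $\phi+o(1)$ of the jobs. By Theorem 2, almost none of them wait.

Send every other job to a uniformly chosen server outside the pool. These $n-n_1$ servers have total load $n-n_1-1$, so they are stable M/M/1 queues, and they need no targets. The count in Proposition 2 gives $r\le(\phi^2+o(1))\,m/\Delta$. ∎

In this regime, almost every job waits under any strongly stable protocol with bounded overhead.

### B. Response time with heterogeneous servers

With unequal speeds, eliminating waiting does not minimize response time, because the fast servers should also be kept busy. Their idle periods must then be short, so many dispatchers must be aimed at each idle one.

Fix finitely many classes with distinct rates $\nu_\ell\le1$. Class $\ell$ holds a fixed fraction $p_\ell>0$ of the servers, and $\lambda=\Lambda n$. Suppose that some class $*$, which is not the fastest, satisfies
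$$\sum_{\nu_\ell>\nu_*}p_\ell\nu_\ell<\Lambda<\sum_{\nu_\ell\ge\nu_*}p_\ell\nu_\ell .$$
Let $R$ be the mean response time, that is, the upper limit of the time average of $\sum_i\mathbb EQ_i/\lambda$. Define
$$g_\ell=\Big(\frac{\nu_\ell}{\nu_*}-1\Big)^+,\qquad R_0=\frac1{\nu_*}-\frac1\Lambda\sum_\ell p_\ell g_\ell,\qquad\Gamma=\sum_\ell p_\ell\nu_\ell\sqrt{g_\ell}.$$
The value $R_0$ corresponds to filling the fastest servers first. It is the large-system optimum for one fully informed dispatcher [14]. In this subsection, constants depend only on the classes and on $\Lambda$.

**Theorem 4.** *The following hold for all sufficiently large $\beta$.*

*(a) Under the balanced split, every protocol with $r\le\beta m/n-1$ has*
$$R\ge R_0+\frac{\Gamma^2}{\Lambda^3\beta}-\frac C{\beta^2}.$$

*(b) For large $n$ and any $m$, some protocol that knows the rates has $r\le\beta m/n+6$ for every split, and satisfies*
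$$\limsup_{n\to\infty}R\le R_0+\frac{\Gamma^2}{\Lambda^3\beta}+\frac C{\beta^2}.$$

*Proof.* We may restrict attention to strongly stable protocols. Write $g_i=g_\ell$ for a server $i$ of class $\ell$. By (1), the mean number of busy servers is
$$\sum_i(1-\iota_i)=\frac\lambda{\nu_*}-\sum_i(1-\iota_i)\Big(\frac{\mu_i}{\nu_*}-1\Big)\ge\lambda R_0+\sum_ig_i\iota_i. \tag{11}$$
Equality holds if the classes slower than $*$ are unused.

(a) Adding the waiting jobs to (11) gives
$$\lambda(R-R_0)\ge\sum_ig_i\iota_i+\lambda w. \tag{12}$$
There are finitely many classes, so $\sqrt{g_i}\le Cg_i$. Hence $\sum_i\sqrt{g_i}\,\theta_i\ge n\Gamma-C\lambda(R-R_0)$.

Let $K=\Lambda^2\beta/\Gamma$. Apply (2) with $\alpha_i=K\sqrt{g_i}$, $\delta=2/K^2$ and $u=C/K$. Using (12) and dividing by $n$, we obtain
$$2(1-u)K\Gamma-(1+u)\Lambda^2\beta\le(K^2+CK)\,\Lambda\,(R-R_0).$$
The left side equals $(1-3u)\Lambda^2\beta$, which proves (a).

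(b) Let $K$ be large. Use the classes at least as fast as $*$ as pools. Give each class that is faster than $*$ the load at which its idle fraction is $\iota_\ell=\nu_\ell/(K\sqrt{g_\ell})$. Give the remaining load to class $*$. Its idle fraction $\iota_*$ stays in a fixed compact subset of $(0,1)$.

Take $k_\ell=\lfloor np_\ell\iota_\ell-\sqrt n\rfloor$. By Theorem 2, $W\to0$. Equality in (11) then gives $R\to R_0+\Gamma/(\Lambda K)$. By (10), for large $n$,
$$r\le6+\frac mn\Big(\frac{K\Gamma}{\Lambda^2}+C\Big).$$
The choice $K=\Lambda^2(\beta-C)/\Gamma$ proves (b). ∎

Consequently, under the balanced split, bounded overhead can achieve $R\to R_0$ if and only if $m=o(n)$. For sufficiency, let $\beta$ grow slowly in (b). For identical servers at a fixed load, Corollary 1 shows that $m=O(n)$ is enough. Heterogeneity therefore strictly reduces the number of dispatchers that can be supported without loss.

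## VII. Discussion

**The overhead of JSQ.** Reporting every event to every dispatcher uses a factor of order $\Delta$ more messages than necessary when $m\ge\Delta$. A dispatcher needs to know only one good server. Nevertheless, for a given pool of servers, no protocol with a small waiting probability avoids linear growth in $m$.

**Instantaneous routing.** Definition 1 is essential. A dispatcher that may hold a job can ask a coordinator for the shortest queue, at three messages per job for any $m$. The term $m/\Delta$ is thus the price of removing this round trip from the path of the job.

**Stability and delay.** By [1], the overhead needed for stability is arbitrarily small for every $m$. The policies LSQ-Sample($d$) with fixed $d$, LSQ-Update and LSQ-Smart all have bounded overhead. By Theorem 1(a), their continuous-time versions cannot have vanishing mean wait under the balanced split once $m/\Delta\to\infty$.

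**Scope.** A multicast is counted once for each recipient. The lower bounds remain valid if messages are delayed. The upper bounds use zero latency, and they do not limit the message load on the coordinator.

## VIII. Conclusion

For Poisson arrivals, exponential servers of comparable speeds, a load bounded away from zero and instantaneous routing, vanishing waiting costs $(1+o(1))m/\Delta+O(1)$ messages per job in the worst case over splits, as $\Delta\to\infty$. The lower bound comes from collisions among the plans of dispatchers that have heard nothing new. Shared reservations meet this bound without knowledge of the rates or of the split.

## IX. Future work

**Skewed splits.** A fixed skewed split can be cheaper than the balanced one. Its exact threshold remains open.

**General service times and latency.** Our proofs use exponential service times. We do not know whether the threshold is the same for other distributions, or how much message latency the upper bound can tolerate.

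**Below the threshold.** Theorem 3 leaves a gap of a factor $\sqrt2$.

## Appendix: Proofs of lemmas

### A. Proof of Lemma 1

For $\gamma>0$, let $a_i=\sqrt{\mu_i^2+2\gamma\mu_i}-\mu_i$, so that $2a_i+a_i^2/\mu_i=2\gamma$. As $\gamma$ grows, the sum of $\theta_i^*=a_i\mu_i/(a_i+\mu_i)$ increases strictly and continuously from $0$ to $\sum_i\mu_i$. Choose the unique $\gamma$ at which it equals $\lambda$. This $\gamma$ is continuous in the rates.

If $(\theta,\iota)$ satisfies (1), then
$$\sum_i(2a_i\theta_i-a_i^2\iota_i)=\sum_i\theta_i\Big(2a_i+\frac{a_i^2}{\mu_i}\Big)-\sum_ia_i^2=2\gamma\lambda-\sum_ia_i^2 ,$$
which does not depend on $\theta$. For $\iota_i>0$ we have $\theta_i^2/\iota_i\ge2a_i\theta_i-a_i^2\iota_i$, with equality at $\theta_i^*$. This proves items 1 and 2, and the continuity of $\Delta$.

Taking $\theta_i$ proportional to $\mu_i$ in Definition 2 gives
$$\frac1\Delta\le\frac{\sum_i\mu_i^2}{\epsilon\sum_i\mu_i}\le\frac1\epsilon .$$
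By Cauchy–Schwarz, $\Delta\le\sum_i\iota_i^*$. This sum is at most $n$. It is also at most $\epsilon/\sigma$, because $\sum_i\mu_i\iota_i^*=\epsilon$.

For fixed $\gamma$, the number $a_i$ increases with $\mu_i$, while $a_i/\mu_i$ decreases. So any two of the $a_i$ differ by a factor of at most $1/\sigma$. Their average with weights $\theta_i^*/\lambda$ is $\lambda/\Delta$. This proves item 3. ∎

### B. Proof of Lemma 2

Let $v=\min\{J/y,1\}$. The function $f$ is continuously differentiable, with
$$\partial_Jf=1-v,\qquad\partial_yf=v^2/2 .$$
If $J$ changes by at most one, then $v$ changes by at most $1/y$. The same holds if $y$ decreases to some $y'\ge\max\{1,y-1\}$. Indeed, if $J\le y'$, then $J/y'-J/y\le1/y$, and if $J>y'$, then $v\ge1-1/y$.

There are three kinds of transitions.

1. *An arrival,* at rate $\lambda$. If $J\ge1$, the new reservation goes to a server with $q_i=0$, so $J$ falls by one while $y$ and $z$ are unchanged. If $J=0$, then $z$ rises by one and $f$ remains zero. In both cases the jump of $\Phi$ lies in $[0,1]$ and is at most $1-v+1/y$.

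2. *A completion at a server with $q_i=1$,* at a total rate that we call $U$. Only $J$ changes, and it rises by one. The jump lies in $[-1,0]$ and is at most $-(1-v)+1/y$.

3. *A completion at a server with $q_i\ge2$.* All such servers are busy, so the total rate is $y-1$. Here $z$ falls by one, $y$ falls by at most one, and $J$ is unchanged. The jump lies in $[-1,0]$ and is at most $-1+v^2/2+1/y$.

Each idle server either has $q_i=0$ or is a target. Therefore
$$U+(y-1)\ge\sum_i\mu_i-J-k\ge\lambda+\eta-J .$$
The total rate of transitions is at most $2n$, so
$$\mathcal L\Phi\le(1-v)(y-1+J-\eta)-\Big(1-\frac{v^2}2\Big)(y-1)+\frac{2n}y .$$
Since $(1-v)J=(1-v)vy$, the right side equals
$$-\eta+\Big(v\eta-\frac{v^2y}2\Big)+\Big(v-\frac{v^2}2\Big)+\frac{2n}y .$$
The first bracket is at most $\eta^2/(2y)\le n/y$. The second is at most $1/2\le n/y$, because $y\le2n$. Hence $\mathcal L\Phi\le-\eta+4n/y$. ∎

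### C. Proof of Lemma 3

Condition on the arrival times, the service clocks and the seed of the split. The sequence of receiving dispatchers is then fixed. We show by induction that, before each job, the seating is uniform given the seats of all earlier jobs.

This holds for the first job. Suppose that it holds for a job that arrives at dispatcher $j$. The seat $s$ of this job is then uniform and independent of the earlier seats. Given $s$, the seating is uniform among the $(m-1)!$ seatings that place $j$ at $s$.

The map from such a seating and an exchange partner to the new seating is a bijection onto all $m!$ seatings. Indeed, the partner can be recovered as the new occupant of $s$. So the new seating is again uniform. The conditional law of the seat sequence is thus i.i.d. uniform whatever we conditioned on, which also gives the independence. ∎

### D. Proof of Lemma 4

In this proof, constants may depend on the whole system.

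**Draining.** The coordinator can run JSQ by announcing a shortest queue to all dispatchers after each event. Let $N=\sum_iQ_i$. Under JSQ,
$$\mathcal L\sum_iQ_i^2\le2\lambda\min_iQ_i-2\sum_i\mu_iQ_i+2n\le-cN+2n .$$
Let $\tau$ be the time at which the system empties. By Dynkin's formula,
$$\frac c2\,\mathbb E\int_0^\tau N\,dt\le N(0)^2+2n\,\mathbb E\int_0^\tau\mathbf 1\{N\le4n/c\}\,dt .$$
From any state with $N\le4n/c$, the system empties within one time unit with probability bounded away from zero. So the last expectation is bounded. Since $N\ge1$ before $\tau$, the expected backlog integral, duration and message count of a drain are all $O(1+N(0)^2)$.

**Phases.** The seat exchanges run at all times. Phase $\kappa=1,2,\dots$ starts with an empty system and has three stages.

1. The coordinator directs $\kappa$ jobs to each server, announcing each destination in advance, and then drains the system. It estimates each rate by the reciprocal of the mean of $\kappa$ observed service times or interarrival times.
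2. It announces the configuration given by the rule, and runs the protocol of Proposition 2 for $\kappa^3$ time units.
3. It drains the system.

By Lemma 3 and the strong Markov property, each stage is driven by fresh arrivals, seats and clocks.

**Costs.** We bound the expected number of messages and the expected integral of the number of waiting jobs. Stage 1 contributes $O(\kappa^2)$ to each.

The samples are i.i.d. exponential, so the estimates miss the given neighborhood with probability $O(e^{-c\kappa})$. On that event, stages 2 and 3 have expected costs that are polynomial in $\kappa$. The event therefore contributes $O(1)$.

Suppose that the estimates lie in the neighborhood. Then stage 2 uses at most $r_0\lambda\kappa^3+O(1)$ messages in expectation. Apply (9) to each pool. The expected waiting integral of the stage is at most
$$\Big(\frac{64}{\sigma_0^3\eta_0}+o(1)\Big)\lambda\kappa^3,$$
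uniformly over such estimates.

By (8), $\mathcal LV$ is bounded above. So at the end of stage 2, each pool has $\mathbb Ez^3\le8\,\mathbb EV=O(\kappa^3)$. Hence $\mathbb EN^2=O(\kappa^2)$ at that time, and stage 3 contributes $O(\kappa^2)$.

**Summation.** Phase $\kappa$ lasts at least $\kappa^3$. Let $\kappa(T)$ be the largest integer with $\sum_{\kappa<\kappa(T)}\kappa^3\le T$. No later phase begins by time $T$, and $\sum_{\kappa\le\kappa(T)}\kappa^3=(1+o(1))T$. Summing the expected costs of the first $\kappa(T)$ phases and dividing by $\lambda T$ gives both bounds. ∎
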